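# A Plane Wave and an Integration by Parts: Random Matrices with a Continuous Lanczos Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos algorithm turns a random Hamiltonian into a random one-dimensional chain. Assuming that the coefficients of this chain have a continuous large-$N$ limit, Balasubramanian, Magan and Wu related them to the density of states, and computed their averages and covariances by a saddle point approximation. We give short proofs of these formulae under the continuity assumption. The density of states follows from applying the resolvent to one modulated plane wave. For analytic confining potentials, one integration by parts then gives the averages. The same identity gives Gaussian fluctuations with the predicted covariance, wherever that prediction is finite. The second moments also converge if departures from the limit have probability $o(1/N)$. No saddle point expansion or path counting is needed. For uniformly convex polynomial potentials we prove all the assumptions as well.

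## 1 Introduction

A complex quantum system is often best described by an ensemble of Hamiltonians, and its time evolution by the Krylov basis, in which the Hamiltonian is tridiagonal. Combining the two descriptions raises the question of how the tridiagonal entries, the Lanczos coefficients, are distributed. For Gaussian ensembles the answer is exact [1, 2].

For general ensembles, Balasubramanian, Magan and Wu [3] assumed that the coefficients approach continuous functions $a(x),b(x)$ of $x=n/N$, and obtained three formulae. The first is an integral relation between $a,b$ and the density of states. The second is a pair of equations for $a,b$ in terms of the potential. The third gives the covariances. Related equations arise in the thermodynamic limit of the Lanczos method [4].

The integral relation is a form of the Kac–Murdock–Szegő theorem [5], and it has several proofs. One can compare moments [3, 5, 6], compare with a matrix of known spectrum [1, 3], use ratio asymptotics of orthogonal polynomials [7], or pass to a local limit of weighted graphs [8]. Some of these are already short. Ours uses only one explicit vector and the bound $\|(z-J)^{-1}\|\le1/|\mathrm{Im}\,z|$.

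The larger saving concerns the other two formulae. In [3] they come from a formal saddle point expansion, evaluated with path counts and an appendix of binomial identities. The closest rigorous work we know is by Krishnapur, Rider and Virág [9], who treat uniformly convex polynomial potentials on their way to edge universality. Their Sections 5–9 bound the minimizers of the action, compare them with local minimizers, and build a Gaussian approximation around them.

We never locate a minimizer. Qu [6] observed that the stationarity conditions of the action have the form of the string equations of orthogonal polynomials [10]. Our starting point is that the random coefficients themselves satisfy these equations, with a mean square error $O(1/N)$. Averaging them gives the one-point function, and linearizing them gives the two-point function.

The tools are standard. The test vector is a discrete WKB ansatz, and the integration by parts is a Schwinger–Dyson identity. Its use to identify a Gaussian limit is Stein's idea [11], which was applied to eigenvalue statistics in [12].

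Four sections follow. Section 2 reviews the ensembles and states the result. Section 3 proves the integral relation. Section 4 derives the one- and two-point functions, and Section 5 is a discussion. An appendix proves a standard bound on the spectrum and verifies the assumptions in the convex case.

## 2 Aspects of random matrices in the Krylov basis

Let $H$ be an $N\times N$ self-adjoint matrix with real, complex or quaternionic entries ($\beta=1,2,4$), drawn from the measure

$$
Z^{-1}e^{-\frac{\beta N}{4}\mathrm{Tr}\,V(H)}\,dH. \tag{1}
$$

We take $V$ to be real analytic and confining, in the sense that $\liminf_{|E|\to\infty}V(E)/\log|E|>4$. Ensemble averages are denoted by an overline.

Starting from any fixed state, the Lanczos algorithm brings $H$ to a real symmetric tridiagonal matrix $J$, with $J_{nn}=a_n$ for $0\le n<N$ and $J_{n-1,n}=b_n>0$ for $1\le n<N$. The joint density of these entries is [2, 3, 9]

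$$
P\propto e^{-\frac{\beta N}{4}\mathrm{Tr}\,V(J)}\prod_{n=1}^{N-1}b_n^{\beta(N-n)-1}. \tag{2}
$$

To see this, take the initial state as the first basis vector. The column below $a_0$ has $\beta(N-1)$ real components and length $b_1$, so polar coordinates give the factor $b_1^{\beta(N-1)-1}$. Rotating this column onto the next basis vector preserves both $\mathrm{Tr}\,V(H)$ and the flat measure on the remaining block. Repeating the step gives (2).

We formulate the assumption of [3] as follows. It imposes nothing at the two ends of the chain.

**Continuity assumption.** There are continuous functions $a(x),b(x)$ on $(0,1)$ such that, for every compact $I\subset(0,1)$ and every $\epsilon>0$,

$$
\mathrm{Prob}\Big(\max_{n/N\in I}\big(|a_n-a(n/N)|+|b_n-b(n/N)|\big)>\epsilon\Big)\longrightarrow0. \tag{3}
$$

Write $\langle\cdot\rangle_\theta$ for the uniform average over an angle, and define

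$$
E_x(\theta)=a(x)+2b(x)\cos\theta,\qquad W(a,b)=\langle V(a+2b\cos\theta)\rangle_\theta,
$$

$$
\lambda_x(\theta)=\Big\langle\frac{V'(E_x(\theta))-V'(E_x(\phi))}{E_x(\theta)-E_x(\phi)}\Big\rangle_\phi .
$$

It is convenient to merge the coefficients into one sequence,

$$
u_{2n}=a_n,\qquad u_{2n-1}=2b_n .
$$

**Theorem.** *Suppose that the continuity assumption holds.*

*(i) For any ensemble of tridiagonal matrices $J$, whether or not it comes from (1), the normalized eigenvalue distribution converges weakly, in probability and on average, to*

$$
\rho(E)=\int_0^1dx\,\frac{\Theta\big(4b(x)^2-(E-a(x))^2\big)}{\pi\sqrt{4b(x)^2-(E-a(x))^2}}. \tag{4}
$$

*Here $\Theta$ is the step function, and the integrand means $\delta(E-a(x))$ if $b(x)=0$.*

*(ii) For the ensemble (1) and $n/N\to x\in(0,1)$, we have $\overline{a_n}\to a(x)$ and $\overline{b_n}\to b(x)>0$. These limits satisfy*

$$
\partial_aW=0,\qquad b\,\partial_bW=4(1-x). \tag{5}
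$$

*(iii) In the setting of (ii), suppose that $\lambda_x$ has no zero, and put $c_k=\langle e^{ik\theta}/\lambda_x(\theta)\rangle_\theta$. Center $u_{2n+p}$ at $a(n/N)$ for even $p$ and at $2b(n/N)$ for odd $p$. Multiplied by $\sqrt N$, any finite number of these variables converge jointly in law to centered Gaussians with covariance $(4/\beta)c_{p-q}$.*

*If moreover the probabilities in (3) are $o(1/N)$, then whenever $p/2N\to x$ and $q/2N\to x$,*

$$
\mathrm{Cov}(u_p,u_q)=\frac{4}{\beta N}\int_0^{2\pi}\frac{d\theta}{2\pi}\,\frac{e^{i(p-q)\theta}}{\lambda_x(\theta)}+o(1/N). \tag{6}
$$

Equations (4), (5) and (6) are the three formulae of [3]. The two conditions in (iii) spell out what the saddle point calculation presupposes. If the smooth function $\lambda_x$ has a zero, then $1/\lambda_x$ is not integrable. And configurations away from the peak, which that calculation discards, could change the covariance at leading order if their probability were of order $1/N$.

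## 3 The density of states: a plane wave approach

Fix a non-real $z$ and a continuous function $f$ with compact support in $(0,1)$. Consider the vector

$$
\psi_n=\frac{f(n/N)\,e^{in\theta}}{z-E_{n/N}(\theta)} .
$$

Its amplitude is bounded and uniformly continuous in $n/N$, so $\psi_{n\pm1}=e^{\pm i\theta}\psi_n+o(1)$. Assumption (3) therefore gives

$$
((z-J)\psi)_n=(z-a_n)\psi_n-b_n\psi_{n-1}-b_{n+1}\psi_{n+1}=f(n/N)\,e^{in\theta}+o(1),
$$

where the error tends to zero in probability, uniformly in $n$ and $\theta$.

Apply the resolvent $G=(z-J)^{-1}$, whose norm is at most $1/|\mathrm{Im}\,z|$. The vector with components $\sum_nG_{jn}f(n/N)e^{in\theta}$ then differs from $\psi$ by $o(\sqrt N)$ in norm. Multiply its $j$th component by $e^{-i(j+k)\theta}/N$, sum over $j$, and average over $\theta$. The error is $o(1)$ by Cauchy–Schwarz, and the average selects $j=n-k$. Thus, for $k=0,1$,

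$$
\frac1N\sum_nf(n/N)\,G_{n-k,n}\longrightarrow\int_0^1dx\,f(x)\Big\langle\frac{\cos k\theta}{z-E_x(\theta)}\Big\rangle_\theta \tag{7}
$$

in probability.

Take $k=0$. Since $|G_{nn}|\le1/|\mathrm{Im}\,z|$, we may let $f$ increase to $1$. The left side becomes the Stieltjes transform of the eigenvalue distribution. The right side becomes that of the random variable $a(x)+2b(x)\cos\theta$, with $x$ and $\theta$ uniform, whose law is (4). Convergence of Stieltjes transforms implies weak convergence, so (i) is proved.

## 4 Statistics of the Lanczos coefficients

We now turn to the ensemble (1). Write $J=\sum_pu_pX_p$, with

$$
X_{2n}=|n\rangle\langle n|,\qquad X_{2n-1}=\tfrac12\big(|n-1\rangle\langle n|+|n\rangle\langle n-1|\big).
$$

For $1\le n<N$, define the errors in the string equations by

$$
r_{2n}=b_nV'(J)_{nn},\qquad r_{2n-1}=b_nV'(J)_{n-1,n}-2(1-n/N).
$$

Set $r_p=0$ for all other integers $p$. Let $\partial_p=\partial/\partial u_p$. Since $\partial_p\mathrm{Tr}\,V(J)=\mathrm{Tr}(X_pV'(J))$, differentiating (2) gives

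$$
\partial_p\big(b_{\lceil p/2\rceil}P\big)=-\frac{\beta N}{4}\,r_p\,P. \tag{8}
$$

Before integrating, we discard large eigenvalues. Take $R$ and $\alpha$ from Lemma 1 in the appendix, multiply $P$ by the Lipschitz cutoff $\min\{1,(R-\|J\|)_+\}$, and renormalize. This changes all probabilities, and the first two moments of the $u_p$, by $O(e^{-\alpha N})$. We may therefore work in the cut-off ensemble, where $\|J\|\le R$.

By (i) and continuity, we also have $|E_x(\theta)|\le R$. Fix a contour around $[-R,R]$, with $V$ analytic on and inside it. The resolvent is bounded on this contour, and

$$
V'(J)=\oint\frac{dz}{2\pi i}\,V'(z)\,G(z). \tag{9}
$$

Now integrate (8) by parts against the cutoff times a smooth function $F$. There is no boundary term, because $b_nP$ vanishes at $b_n=0$. The derivative of the cutoff is supported where $\|J\|\ge R-1$. Hence

$$
\boxed{\ \overline{F\,r_p}=\frac{4}{\beta N}\,\overline{b_{\lceil p/2\rceil}\,\partial_pF}+O\big(e^{-\alpha N}\sup|F|\big)\ } \tag{10}
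$$

with the supremum taken over $\|J\|\le R$. The rest of the proof uses (10) with different choices of $F$.

### 4.1 Schwinger–Dyson approach to the one-point function

The choice $F=1$ gives $\overline{r_p}=O(e^{-\alpha N})$. To evaluate this average, replace $f$ by $fb$ in (7), and use (3) to replace $b(n/N)$ by $b_n$. Then integrate against $V'(z)$ as in (9), and average over the ensemble. All quantities are bounded, so the limit passes through both operations. The cases $k=0$ and $k=1$ give

$$
\int_0^1dx\,f\,b\,\langle V'(E_x)\rangle_\theta=0,\qquad
\int_0^1dx\,f\,\big[b\,\langle\cos\theta\;V'(E_x)\rangle_\theta-2(1-x)\big]=0 .
$$

Since $f$ is arbitrary, the continuous functions multiplying it vanish. The second equation forces $b(x)>0$, and we obtain

$$
\langle V'(E_x)\rangle_\theta=0,\qquad b(x)\,\langle\cos\theta\;V'(E_x)\rangle_\theta=2(1-x). \tag{11}
$$

These are the equations (5). The averages $\overline{a_n},\overline{b_n}$ converge by (3) and boundedness, so (ii) is proved.

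For a polynomial $V(E)=\sum_lv_lE^l$ the equations are algebraic, because

$$
W(a,b)=\sum_{l,j}v_l\binom{l}{2j}\binom{2j}{j}a^{l-2j}b^{2j}.
$$

### 4.2 Schwinger–Dyson approach to the two-point function

By (9) and $\partial_pG=GX_pG$, both $r_p$ and $\partial_pr_p$ are bounded. The choice $F=r_p$ therefore gives

$$
\overline{r_p^2}\le C/N \tag{12}
$$

for all $p$. This bound does not use the continuity assumption. We will show that, to leading order, the fluctuations of the coefficients are linear in the $r_p$.

Let $n/N\to x$, and evaluate $a,b,\lambda,c$ at $n/N$. These quantities converge as $N\to\infty$, and the constants $C$ below are independent of large $N$. Shift the labels so that site $n$ is the origin, and extend $J$ by zeros to $\ell^2(\mathbb Z)$. Let $T$ be the infinite chain with constant entries $a,b$, and write

$$
\Delta=J-T=\sum_{p\in\mathbb Z}\delta_pX_p .
$$

The $\delta_p$ are bounded, and they are the centered variables of (iii).

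**Linearizing the string equations.** In Fourier space $T$ is multiplication by $E(\theta)=a+2b\cos\theta$. Its resolvent $g=(z-T)^{-1}$ is a geometric sequence:

$$
g_{jk}=\Big\langle\frac{e^{i(j-k)\theta}}{z-E(\theta)}\Big\rangle_\theta=\gamma\,\zeta^{|j-k|},\qquad z-a=b(\zeta+\zeta^{-1}),\qquad\gamma=\frac{\zeta}{b(1-\zeta^2)} .
$$

Here $|\zeta|<1$, uniformly on the contour. We insert into (9) the exact expansion

$$
G=g+g\Delta g+g\Delta G\Delta g .
$$

By (11), the first term contributes $0$ to $\mathrm{Tr}(X_pV'(J))$ for even $p$, and $s=2(1-n/N)/b$ for odd $p$.

For the second term we need $\mathrm{Tr}(X_pgX_qg)$. For $(p,q)=(2j,2k)$, $(2j,2k-1)$ and $(2j-1,2k-1)$, it equals respectively

$$
g_{jk}^2,\qquad g_{j,k-1}\,g_{jk},\qquad\tfrac12\big(g_{jk}^2+g_{j-1,k}\,g_{j,k-1}\big).
$$

In each product the exponents of $\zeta$ add up to $|p-q|$, except when $p=q$ is odd. In that case the trace is $\gamma^2(1+\zeta^2)/2=\gamma^2-g_{01}/2b$. Thus

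$$
\mathrm{Tr}(X_pgX_qg)=g_{00}\,g_{p-q,0}-\mathbf 1_{p=q\text{ odd}}\,\frac{g_{01}}{2b}. \tag{13}
$$

The contour integral of $V'g_{01}$ is $s$. The Fourier form of $g$ and the residue theorem give

$$
m_k\equiv\oint\frac{dz}{2\pi i}\,V'(z)\,g_{00}\,g_{k0}=\langle e^{ik\theta}\lambda(\theta)\rangle_\theta. \tag{14}
$$

So $m$ and $c$ are inverse to each other under convolution. Since $\lambda$ and $1/\lambda$ are smooth, both sequences are $O(\omega_k)$, where $\omega_k=(1+|k|)^{-3}$.

The $(j,k)$ entry of the third term is at most $C\,\|\Delta g|j\rangle\|\,\|\Delta g|k\rangle\|$. For the sites $j,k$ on which $X_p$ acts, this is at most

$$
C\sum_q|\zeta|^{|p-q|}\delta_q^2\le C(\omega*\delta^2)_p .
$$

Adding the three terms, we find

$$
\mathrm{Tr}(X_pV'(J))=(m*\delta)_p+\mathbf 1_{p\text{ odd}}\;s\Big(1-\frac{\delta_p}{2b}\Big)+O\big((\omega*\delta^2)_p\big).
$$

To form $r_p$ we multiply by $b_{\lceil p/2\rceil}$. This is $b+\delta_{p-1}/2$ for even $p$ and $b+\delta_p/2$ for odd $p$. In the odd case the exceptional linear term cancels, because

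$$
(b+\delta_p/2)\,s\,(1-\delta_p/2b)=2(1-n/N)+O(\delta_p^2).
$$

The constant subtracted in $r_p$ differs from $2(1-n/N)$ by at most $(1+|p|)/N$. Bounding products of two $\delta$'s by sums of squares, we arrive at

$$
\big|r_p/b-(m*\delta)_p\big|\le C\Big[(\omega*\delta^2)_p+\frac{1+|p|}{N}\Big]. \tag{15}
$$

This also holds at and beyond the ends of the chain, where the left side is bounded and $|p|/N$ is bounded below.

**Solving for the fluctuations.** Define

$$
Y=c*r/b,\qquad\|y\|_\omega=\sum_p\omega_p|y_p| .
$$

Since $\omega*\omega\le C\omega$, convolution with $c$ or with $\omega$ is bounded in this norm. Convolving (15) with $c$, and using (12), we get

$$
\|\delta-Y\|_\omega\le C\big(\|\delta^2\|_\omega+1/N\big),\qquad\overline{\|Y\|_\omega^2}\le C/N .
$$

Fix $\epsilon<1/(2C)$. By (3) there is an $\eta>0$ such that, with probability tending to one, $|\delta_q|\le\epsilon$ for all $|q|\le\eta N$. On this event

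$$
\|\delta^2\|_\omega\le\epsilon\|Y\|_\omega+\epsilon\|\delta-Y\|_\omega+O(N^{-2}),
$$

and hence $\|\delta-Y\|_\omega\le2C\epsilon\|Y\|_\omega+O(1/N)$. As $\epsilon$ is arbitrary, for each fixed $p$,

$$
\sqrt N\,(\delta_p-Y_p)\longrightarrow0\quad\text{in probability}. \tag{16}
$$

If the probabilities in (3) are $o(1/N)$, then (16) also holds in mean square, because $\delta_p$ and $Y_p$ are bounded on the exceptional event.

**The Gaussian limit.** Fix finitely many real numbers $t_p$, and set

$$
D=\sqrt N\sum_pt_p\delta_p,\qquad L=\sqrt N\sum_pt_pY_p,\qquad\sigma^2=\frac4\beta\sum_{p,q}t_pt_qc_{p-q}.
$$

The variable $L$ is a linear combination of the $r_q$. Applying (10) to each term with $F=e^{i\tau D}$, and using $b_{\lceil q/2\rceil}/b\to1$ for fixed $q$, gives

$$
\overline{L\,e^{i\tau D}}=i\tau\sigma^2\,\overline{e^{i\tau D}}+o(1).
$$

Now $L$ is bounded in mean square, and $D-L\to0$ in probability. The laws of $D$ are therefore tight, and the characteristic function of any limit satisfies $\varphi'(\tau)=-\tau\sigma^2\varphi(\tau)$. Thus $\varphi(\tau)=e^{-\sigma^2\tau^2/2}$, which is the first claim of (iii).

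**The covariance.** Assume the rate $o(1/N)$, and choose the origin so that $p\in\{-1,0\}$ and $q=o(N)$. With $F=u_q-\overline{u_q}$, equation (10) gives

$$
\overline{F\,Y_p}=\frac{4}{\beta N}\big(c_{p-q}+o(1)\big).
$$

The mean square version of (16), applied with the origin next to $q$, shows that $\overline{F^2}=O(1/N)$. By Cauchy–Schwarz, replacing $Y_p$ with $\delta_p$ then costs $o(1/N)$. Since $\overline{F\delta_p}=\mathrm{Cov}(u_p,u_q)$, this proves (6) and completes the proof of the theorem. ∎

### 4.3 Examples and comparison with the saddle point

We first check that (6) is the covariance found in [3]. Expand a polynomial potential as $V=\sum_lw_l(E-a)^l$. Then (14) becomes

$$
m_k=\sum_ll\,w_l\,b^{l-2}\sum_{j=0}^{l-2}\binom{j}{j/2}\binom{l-2-j}{(l-2-j+k)/2},
$$

where binomials with non-integer entries vanish. The inner sum is the coefficient called $C^{l-2}_{|k|}$ in [3]. The Gaussian kernel of that paper, written in the variables $u_p$, is therefore $\frac{\beta N}{4}m_{p-q}$, and (6) is its inverse. Equation (13) does the work of the binomial identities used there.

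For $V=E^2$ we have $W=a^2+2b^2$ and $\lambda=2$. Hence $a=0$ and $b^2=1-x$. To leading order the coefficients are uncorrelated, with variances $2/(\beta N)$ for $a_n$ and $1/(2\beta N)$ for $b_n$, in agreement with [2].

Next take the potential $V=3E^2-E^4+\frac2{15}E^6$ of [3], and assume (3). Symmetry gives $a=0$, and (5) gives $3b^2-6b^4+4b^6=1-x$. With $E=2b\cos\theta$,

$$
\lambda=6-4(E^2+2b^2)+\tfrac45(E^4+2b^2E^2+6b^4).
$$

Its Fourier coefficients are

$$
\tfrac14m_0=\tfrac32-4b^2+\tfrac{16}5b^4,\qquad\tfrac14m_2=\tfrac65b^4-b^2,\qquad\tfrac14m_4=\tfrac15b^4,
$$

which match the kernel listed in [3]. At $x=1/2$ we have $b^2=1/2$ and $\lambda(0)=0$, so the covariance formula is singular at that point.

## 5 Discussion

Given a continuous limit, the three formulae of [3] follow from two facts. A modulated plane wave nearly solves the resolvent equation, and the random Lanczos coefficients nearly solve the string equations. The argument also explains why the $a$'s and $b$'s share a single Toeplitz kernel, with covariances in the ratio four to one. The Green function of a constant chain is geometric, so (13) depends only on distance along the merged sequence $a_0,2b_1,a_1,\dots$, apart from one diagonal term that cancels.

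We have proved the continuity assumption only for uniformly convex polynomial potentials. For other potentials it remains a hypothesis, as in [3], and so does the rate needed for (6). It is expected to fail for gapped spectra, where the numerical experiments reported in [3] suggest locally periodic coefficients. Equations (10) and (12) remain valid there, so it would be natural to try replacing the plane wave by a Bloch wave.

## Appendix: Confinement and convex potentials

The first lemma is the standard bound used for the cutoff in Section 4.

**Lemma 1.** *For the ensemble (1) there are $R,\alpha>0$ such that*

$$
\overline{(1+\|J\|^2)\,\mathbf 1_{\|J\|\ge R-1}}=O(e^{-\alpha N}).
$$

*Proof.* By Weyl's formula for the joint eigenvalue density, the density of one eigenvalue $E$, given the others, is proportional to

$$
e^{-\beta NV(E)/4}\prod_{j=2}^N\Big(\frac{|E-E_j|}{1+|E_j|}\Big)^\beta .
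$$

Each ratio is at most $1+|E|$. The integral of its logarithm over $E\in[0,1]$ is bounded below, uniformly in $E_j$. By Jensen's inequality on $[0,1]$, the normalizing integral is then at least $C^{-\beta N}$.

The conditional density is thus at most $\big(C(1+|E|)e^{-V(E)/4}\big)^{\beta N}$. By confinement there are $\eta>0$ and $R\ge3$ such that this is at most $|E|^{-\eta N}$ for $|E|\ge R-1$. Integrate against $1+E^2$ and sum over the $N$ eigenvalues. ∎

The second lemma is not used in the proof of the theorem. It makes the theorem unconditional for the potentials considered in [9], from which we take the idea that convexity forces a constant solution. The exponential weight is the device of Combes and Thomas [13].

We use one published inequality [14]. If a probability density $e^{-S}$ on an open convex subset of $\mathbb R^d$ satisfies $\mathrm{Hess}\,S\ge K>0$, then each coordinate differs from its mean by more than $\epsilon$ with probability at most $2e^{-K\epsilon^2/2}$.

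**Lemma 2.** *If $V$ is a polynomial with $V''\ge\kappa>0$, then (3) holds with exponentially small probabilities, and $\lambda_x\ge\kappa$.*

*Proof.* Every divided difference of $V'$ is at least $\kappa$, which gives the bound on $\lambda_x$. In an eigenbasis of $J$, the second derivative of $\mathrm{Tr}\,V(J)$ in the direction $\Delta=\sum_p\delta_pX_p$ is

$$
\sum_{i,j}\frac{V'(E_i)-V'(E_j)}{E_i-E_j}\,|\Delta_{ij}|^2\ge\kappa\,\mathrm{Tr}\,\Delta^2\ge\frac\kappa2\sum_p\delta_p^2. \tag{17}
$$

The powers of $b_n$ in (2) are log-concave, so the concentration inequality applies with $K=\beta N\kappa/8$. By a union bound, it remains to show that the means converge locally uniformly to continuous functions. This follows if, along every sequence $n/N\to x\in(0,1)$, they have limits depending only on $x$.

The means are bounded by Lemma 1. Pass to a subsequence on which $\overline{u_{2n+p}}$ converges for every $p\in\mathbb Z$. Each $r_p$ is a polynomial in a bounded number of neighboring coefficients. By concentration and (12), the limit is therefore a bounded infinite chain satisfying

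$$
V'(J)_{kk}=0,\qquad V'(J)_{k-1,k}-\frac{2(1-x)}{b_k}=0\qquad(k\in\mathbb Z), \tag{18}
$$

with the $b_k$ positive and bounded away from zero.

Suppose two such chains differ by a sequence $d$, in the variables $u_p$. Then $Ad=0$, where $A$ is the Jacobian of (18) averaged along the segment joining them. The matrix $A$ is bounded, banded and symmetric. Applying (17) to finite truncations, and noting that $-1/b$ is increasing, gives $A\ge\kappa/2$.

Let $Q=\mathrm{diag}(e^{-\epsilon|p|})$. For small $\epsilon$, the operator $QAQ^{-1}=A+O(\epsilon)$ is invertible on $\ell^2$. It annihilates $Qd\in\ell^2$, so $d=0$.

The solution of (18) is thus unique. Its translates are also solutions, so it is a constant chain, determined by $x$. ∎
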